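# Telescoping Terra: A Short Proof of the Expressive Power of Time-Varying LoRA on Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Terra is a low-rank adapter whose middle matrix depends on a time variable, so that one adapter can serve two tasks. Zhuang et al. (NeurIPS 2024) bounded its approximation error on square linear networks under non-singularity assumptions. With $L$ layers and rank $k$, the total error is at most twice the $(kL+1)$-th largest of the pooled singular values of the two error matrices. In this paper, we give a short, self-contained proof of that theorem. All adapters come from one explicit formula, and one telescoping identity verifies it. The proof needs no generalized singular value decomposition, no rank inequalities, and no recursively defined adapters. We also give a direct proof of the companion theorem that one Terra represents two LoRAs. Finally, a separate argument shows that non-singularity of the frozen weights alone suffices for the error bound.

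## 1 Introduction

Low-rank adaptation (LoRA) [6] fine-tunes a frozen network by adding a matrix of small rank to each weight. Zhuang et al. [11] introduced Terra, which inserts a time-dependent square matrix between the two LoRA factors and assigns different times to different domains. Their main theoretical result [11, Theorem 2] bounds how well a linear network equipped with Terra can match one target at $t=0$ and another at $t=1$.

Their proof has two parts. The first follows Zeng and Lee [10]. It expands the adapted product into $L$ terms and solves for the adapters one after another, which requires showing that the adapted layers stay invertible. The second part merges the two adapters of each layer into one Terra, using rank estimates and two applications of the generalized singular value decomposition (GSVD) [7].

However, both parts can be avoided. We sort the rank-one terms of the two singular value decompositions (SVDs) into one list and give $k$ consecutive terms to each layer. Each term occupies one diagonal entry of the middle matrix, equal to $1-t$ or $t$, so nothing has to be merged afterwards. We then prescribe the *partial products* of the adapted network in advance. Those that must be inverted are invertible directly by hypothesis, and each adapted layer is the quotient of two consecutive ones.

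This paper makes three contributions:

- We prove the expressive power theorem of [11], with its original assumptions and bound, by an explicit construction that uses only the SVD and matrix inversion (Theorem 2).
- We give a direct proof that one Terra represents two LoRAs (Theorem 1), which also repairs a step of the original argument.
- We show that the error bound holds for arbitrary linear targets whenever the frozen weights are square and non-singular (Theorem 3).

## 2 Related Work

**Expressive Power of Low-Rank Adapters.** Zeng and Lee [10] determine the optimal LoRA error for one linear target under non-singularity assumptions, and they also allow layer-dependent ranks. Spreading a truncated SVD over the layers is their idea. Zhuang et al. [11] divide the rank budget between two targets according to the pooled singular values. We use both ideas. To our knowledge, [11] contains the only earlier proof of the two-target theorem.

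**Shared Factors for Multiple Adapters.** Representing several updates by common outer factors and individual middle matrices appears in [11], in the joint compression of Brüel-Gabrielsson et al. [1], and in the temporal adapters of Cai et al. [2]. Our proof of Theorem 1 starts from this observation. Stacking the factors of several LoRAs is also familiar, for instance from federated fine-tuning [8].

**Products of Low-Rank Perturbations of the Identity.** Such factorizations are classical; see Dieudonné [4] for invertible matrices and Erdos [5] for singular ones. Recently, Chen et al. [3] determined the number of scalar-plus-low-rank factors needed for a given matrix and applied it to adapting a frozen matrix. Taking quotients along a chain of matrices is a standard device, and our contribution is to arrange the whole two-target proof around one such identity. Lemma 1, which is needed only for the extension, belongs to this classical theory. We prove it by Wedderburn's rank-one reduction [9] and claim no novelty for it.

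## 3 Methodology

### 3.1 Preliminary

All matrices are real. We write $\|\cdot\|_2$ for the spectral norm and $M^+$ for the Moore–Penrose inverse. Let $I_r$ be the $k\times k$ diagonal matrix with $r$ ones followed by $k-r$ zeros. A *rank-$k$ Terra* on an $m\times n$ weight is a family

$$\Delta W(t)=W_{\rm up}\,\mathcal K(t)\,W_{\rm down},\qquad \mathcal K(t)=tW_{\rm mid}+I_r, \tag{1}$$

with $W_{\rm up}\in\mathbb R^{m\times k}$, $W_{\rm mid}\in\mathbb R^{k\times k}$, $W_{\rm down}\in\mathbb R^{k\times n}$ and $0\le r\le k$.

In [11, Theorem 2], the constant term is written $\tilde I$ without a definition. The proof there obtains it by applying [11, Theorem 1] to each layer, so it is $I_r$ with $r$ chosen per layer. We use this meaning. Corollary 1 covers the reading $\tilde I=I$.

Fix $k,L\ge1$, frozen weights $W_1,\dots,W_L\in\mathbb R^{D\times D}$, and their product $W=\prod_{l=1}^LW_l=W_L\cdots W_1$. We index the tasks $A,B$ by their times $t=0,1$. The targets are $\overline W_t\in\mathbb R^{D\times D}$, and the error matrices are $E_t=\overline W_t-W$. Given a Terra $\Delta W(t)_l$ on each layer, the approximation errors are

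$$e_t=\Big\|\prod_{l=1}^L\big(W_l+\Delta W(t)_l\big)-\overline W_t\Big\|_2,\qquad t\in\{0,1\}.$$

Fix an SVD of each $E_t$, written as a sum of terms $\sigma_iu_iv_i^T$ with $\sigma_1\ge\dots\ge\sigma_D$. As in [10], the best rank-$r$ approximation $\mathrm{LR}_r(E_t)$ is the sum of the first $r$ terms, or of all terms if $r\ge D$. Let $\sigma_1^*\ge\sigma_2^*\ge\cdots$ list the singular values of $E_0$ and $E_1$ together, with multiplicity, followed by zeros.

### 3.2 The Expressive Power of Terra

We first state the two theorems of [11]. Their proofs, given in Appendix A, are independent of each other.

**Theorem 1. (One Terra for Two LoRAs)** *Let $\Delta W_A,\Delta W_B\in\mathbb R^{m\times n}$, and let $k$ be the larger of the ranks of $[\Delta W_A\ \ \Delta W_B]$ and $[\Delta W_A^T\ \ \Delta W_B^T]$. Some rank-$k$ Terra satisfies $\Delta W(0)=\Delta W_A$ and $\Delta W(1)=\Delta W_B$.*

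**Theorem 2. (Two Targets with One Terra per Layer)** *Suppose that*

- *(H1) $W_1,\dots,W_L$ are non-singular;*
- *(H2) $W+\mathrm{LR}_r(E_t)$ is non-singular for $t\in\{0,1\}$ and $0\le r\le k(L-1)$.*

*Then one can place a rank-$k$ Terra on each layer so that $e_0,e_1\le\sigma^*_{kL+1}$. In particular,*

$$e_0+e_1\le2\sigma^*_{kL+1}, \tag{2}$$

*and both errors vanish if $k\ge\lceil(\operatorname{rank}E_0+\operatorname{rank}E_1)/L\rceil$.*

Inequality (2) is the bound in [11, Eq. (4)], witnessed by a specific adapter.

The construction comes from the following observation. Suppose that we adapt only the first $l$ layers and want the network to compute $T_l$, which is $W$ plus the SVD terms assigned to those layers. The remaining frozen layers multiply to $P_l=W_L\cdots W_{l+1}$, so the first $l$ adapted layers must multiply to $H_l=P_l^{-1}T_l$. The $l$-th adapted layer is therefore

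$$H_lH_{l-1}^{-1}=W_l+P_l^{-1}(T_l-T_{l-1})H_{l-1}^{-1}.$$

Every matrix on the right is known from the data, and $T_l-T_{l-1}$ is already written as a sum of rank-one terms.

### 3.3 Extensions

The same identity gives two further statements, proved in Appendix B. Neither is used for Theorem 2.

**Theorem 3. (Arbitrary Linear Targets)** *The conclusions of Theorem 2 hold under (H1) alone.*

**Corollary 1. (Full Identity as the Constant Term)** *Assume (H1), and require $\mathcal K(t)_l=tW_{{\rm mid},l}+I$ in every layer. The infimum of $e_0+e_1$ over these rank-$k$ adapters is at most $2\sigma^*_{kL+1}$.*

The infimum in Corollary 1 need not be attained, even under (H2). Appendix C gives an example.

## 4 Comparison with Earlier Proofs

Table 1 lists the steps of the original proof and what takes their place.

**Table 1:** Two proofs of Theorem 2. Numbers in the middle column refer to [11].

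| Step | Zhuang et al. [11] | This paper |
|---|---|---|
| Dividing the rank | Three-case projectors, Eq. (26) | $k$ consecutive terms of one list |
| Defining the adapters | Recursions, Eqs. (28)–(29) | One explicit formula |
| Invertibility of adapted layers | Eq. (30), deferred to [10] | No separate argument |
| Computing the product | $L$-term expansion, Eq. (21) | One telescoping identity |
| Joint row and column ranks | Lemmas 1–2, block matrix estimate | Not needed |
| Obtaining the Terra form | Theorem 1, via two GSVDs and pseudo-inverses | Read off from the formula |

Another route is to apply a single-target result from [10] or [3] to each task and stack the resulting factors. That route contains the proof of the single-target result, together with the division of the rank and the stacking. Our proof quotes no such result. At $t=0$ and $t=1$, our adapters do solve the recursion of [10] for our assignment of terms to layers. The saving comes from writing the partial products down first, after which the expansion, the recursion and the invertibility argument are unnecessary.

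The original proof of Theorem 1 also needs a correction. In [11, Eq. (17)], a matrix is multiplied on the right by $\Lambda^+\Lambda$ as if this were the identity, although $\Lambda$ may be singular. For $\Delta W_A=\operatorname{diag}(1,0)$ and $\Delta W_B=\operatorname{diag}(0,1)$, the resulting $W_{\rm down}$ has rank one, so it cannot produce both updates. The statement is unaffected, as our proof shows.

## 5 Conclusion and Future Works

The expressive power theorem for Terra follows from a sorted list of SVD terms and a telescoping product. For square linear networks, the only assumption it needs is non-singularity of the frozen weights. Our construction gives each diagonal entry of the middle matrix to a single task. A natural next question is to find the exact optimal error when the tasks have directions in common and can share these entries.

## A Proofs

**Theorem 1. (One Terra for Two LoRAs)** *If $k$ is the larger of the ranks of $[\Delta W_A\ \ \Delta W_B]$ and $[\Delta W_A^T\ \ \Delta W_B^T]$, some rank-$k$ Terra has $\Delta W(0)=\Delta W_A$ and $\Delta W(1)=\Delta W_B$.*

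*Proof.* Choose $U\in\mathbb R^{m\times k}$ whose columns span the joint column space of the two updates, and $V\in\mathbb R^{k\times n}$ whose rows span their joint row space. Since $UU^+$ and $V^+V$ project onto these spaces,

$$\Delta W_X=UK_XV,\qquad K_X=U^+\Delta W_XV^+,\qquad X\in\{A,B\}.$$

Gaussian elimination gives $K_A=PI_rQ$ with $P,Q$ invertible. Take

$$W_{\rm up}=UP,\qquad W_{\rm mid}=P^{-1}K_BQ^{-1}-I_r,\qquad W_{\rm down}=QV.$$

Then (1) equals $UK_AV$ at $t=0$ and $UK_BV$ at $t=1$. ∎

**Theorem 2. (Two Targets with One Terra per Layer)** *Under (H1) and (H2), some choice of rank-$k$ Terras has $e_0,e_1\le\sigma^*_{kL+1}$. Both errors vanish if $kL\ge\operatorname{rank}E_0+\operatorname{rank}E_1$.*

*Proof.* Merge the SVD terms of $E_0$ and $E_1$ into one list $x_1y_1^T,x_2y_2^T,\dots$ by decreasing singular value, keeping the order within each SVD, and continue with zero terms. Thus term $j$ has norm $\sigma_j^*$. Put $\tau_j=0$ if it comes from $E_0$, and $\tau_j=1$ otherwise. For $t\in\{0,1\}$ and $0\le l\le L$, set

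$$P_l=W_L\cdots W_{l+1},\qquad T_l(t)=W+\sum_{j\le kl,\ \tau_j=t}x_jy_j^T,\qquad H_l(t)=P_l^{-1}T_l(t), \tag{3}$$

where $P_L=I$. Each $T_l(t)$ equals $W+\mathrm{LR}_r(E_t)$ for some $r\le kl$, so $H_l(t)$ is invertible for $l<L$ by (H2). For real $t$ and $1\le l\le L$, define

$$\Delta W(t)_l=\sum_{j=k(l-1)+1}^{kl}\big(P_l^{-1}x_j\big)\,c_j(t)\,\big(y_j^TH_{l-1}(\tau_j)^{-1}\big),\qquad c_j(t)=\begin{cases}1-t,&\tau_j=0,\\ t,&\tau_j=1.\end{cases} \tag{4}$$

This is a rank-$k$ Terra. Indeed, list first the $r_l$ summands with $\tau_j=0$, and take the left factors as the columns of $W_{\rm up}$ and the right factors as the rows of $W_{\rm down}$. The middle matrix is $\operatorname{diag}(c_j(t))=t(I-2I_{r_l})+I_{r_l}$.

Now let $t\in\{0,1\}$. Then $c_j(t)$ is $1$ if $\tau_j=t$ and $0$ otherwise. Since $W_lP_{l-1}^{-1}=P_l^{-1}$,

$$\big(W_l+\Delta W(t)_l\big)H_{l-1}(t)=P_l^{-1}T_{l-1}(t)+P_l^{-1}\big(T_l(t)-T_{l-1}(t)\big)=H_l(t). \tag{5}$$

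As $H_0(t)=I$, the adapted layers multiply to $H_L(t)=T_L(t)$. The residual $\overline W_t-T_L(t)$ consists of the SVD terms of $E_t$ in positions $j>kL$. Its nonzero singular values are among the corresponding $\sigma_j^*$, so $e_t\le\sigma^*_{kL+1}$. Finally, $\sigma^*_{kL+1}=0$ when $kL\ge\operatorname{rank}E_0+\operatorname{rank}E_1$. ∎

## B Proofs of the Extensions

Without (H2), the partial sums in (3) may be singular. For identity (5), it is enough that their kernels increase, and a different choice of rank-one terms ensures this.

**Lemma 1.** *Let $W,T\in\mathbb R^{D\times D}$ with $W$ non-singular, and let $p=\operatorname{rank}(T-W)$. There are matrices $W=M_0,M_1,\dots,M_p=T$ such that $\operatorname{rank}(M_i-M_{i-1})\le1$ and $\ker M_{i-1}\subseteq\ker M_i$ for $1\le i\le p$.*

*Proof.* Suppose that $M\ne T$ and $\ker M\subseteq\ker T$, so that $T=GM$ for some $G$. Pick $x\ne0$ in the column space of $T-M$. Since $\mathbb R^D$ is not a union of two proper subspaces, we can choose $f$ with $f^Tx=1$ and such that $f^TGx\neq0$ unless $Gx=0$. Put

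$$M'=M+xf^T(T-M).$$

Then $T-M'=(I-xf^T)(T-M)$. The kernel of $I-xf^T$ is spanned by $x$, so $\operatorname{rank}(T-M')=\operatorname{rank}(T-M)-1$.

We have $\ker M\subseteq\ker M'$ because $T-M$ vanishes on $\ker M$. Next, if $M'z=0$, then $Mz=cx$ for some scalar $c$, and hence $Tz=cGx$. Since $f^TM'=f^TT$, we get $c\,f^TGx=0$. The choice of $f$ forces $cGx=0$, so $\ker M'\subseteq\ker T$.

Starting from $M=W$ and applying this step $p$ times gives the chain. ∎

*Proof of Theorem 3.* The matrices $T_L(t)$ in (3) are defined without (H2). They satisfy $\|\overline W_t-T_L(t)\|_2\le\sigma^*_{kL+1}$, and the ranks of $T_L(0)-W$ and $T_L(1)-W$ sum to at most $kL$.

Apply Lemma 1 to $W$ and each $T_L(t)$. Form a new list $x_jy_j^T$ from the successive differences of the chain for $t=0$, labeled $\tau_j=0$, followed by those of the chain for $t=1$ and by zeros, labeled $\tau_j=1$. Redefine (3) with this list. The matrices $T_L(t)$ are unchanged, and now

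$$\ker H_{l-1}(t)=\ker T_{l-1}(t)\subseteq\ker\big(T_l(t)-T_{l-1}(t)\big).$$

Since $I-H^+H$ projects onto $\ker H$ for every matrix $H$, it follows that

$$\big(T_l(t)-T_{l-1}(t)\big)H_{l-1}(t)^+H_{l-1}(t)=T_l(t)-T_{l-1}(t).$$

Use (4) with $H_{l-1}(\tau_j)^+$ in place of $H_{l-1}(\tau_j)^{-1}$. This is still a rank-$k$ Terra, and (5) still holds. The adapted product is therefore $T_L(t)$ for $t\in\{0,1\}$. ∎

*Proof of Corollary 1.* In each adapter just constructed, replace the diagonal entries $t$ of the middle matrix by $\varepsilon+(1-\varepsilon)t$, where $\varepsilon>0$. The new matrix $\mathcal K_\varepsilon(t)$ is affine in $t$, and $\mathcal K_\varepsilon(0)$ is invertible. Hence $\mathcal K_\varepsilon(t)=\mathcal K_\varepsilon(0)(tM+I)$ for some $M$. Absorbing $\mathcal K_\varepsilon(0)$ into $W_{\rm up}$ gives the required form. As $\varepsilon\to0$, the updates at $t=0,1$ converge to the original ones, and so do the errors. ∎

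## C Limitation and Failure Cases

The error bounds concern the existence of adapters for linear networks. They say nothing about training or about the quality of the models at intermediate times. Three examples show limits on strengthening them.

**The constant 2 is optimal.** Let $D>kL$, $W_l=I$ and $\overline W_0=\overline W_1=2I$. Then (H1) and (H2) hold, and $\sigma^*_{kL+1}=1$. At either time, the $L$ updates of rank at most $k$ annihilate a common unit vector. The adapted product fixes that vector, so $e_0,e_1\ge1$.

**(H1) cannot be omitted from Theorem 3.** Let $D=L=2$, $k=1$, $W_1=W_2=0$, $\overline W_0=I$ and $\overline W_1=0$. Then $\sigma_3^*=0$, but every adapted product has rank at most one, so $e_0\ge1$.

**Exact attainment can require different constant terms in different layers.** Let $D=L=2$, $k=1$, $W_1=W_2=I$, $E_0=\operatorname{diag}(1,0)$ and $E_1=\operatorname{diag}(0,1)$. Both hypotheses hold, and $\sigma_3^*=0$. If both constant terms are $0$, then $e_0=1$. If both are $1$, write $\Delta W(t)_l=u_l(1+tw_l)v_l^T$ and suppose that $e_0=e_1=0$. The columns of both $E_t$ then lie in the span of $u_1,u_2$, and their rows lie in the span of $v_1^T,v_2^T$. Thus $[u_1\ u_2]$ and $[v_1\ v_2]$ are invertible. But then

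$$E_0=(I+u_2v_2^T)(I+u_1v_1^T)-I=[u_1\ u_2]\begin{bmatrix}1&0\\ v_2^Tu_1&1\end{bmatrix}[v_1\ v_2]^T$$

is invertible, a contradiction. So $r$ in (1) must be allowed to depend on the layer in Theorem 2, and the infimum in Corollary 1 cannot in general be replaced by a minimum.
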